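# Breaking Reversibility Between Wells: Exact Eyring–Kramers Laws at Monkey Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding an antisymmetric matrix to the drift of Langevin dynamics shortens the exit time from a local minimum. For a Morse objective, however, the Markov chain that describes the motion between wells at low temperature remains reversible. We show that reversibility is lost at a flat saddle where three or more wells meet. We prove an Eyring–Kramers law for saddles with two flat directions and determine exactly when the limiting chain is non-reversible. At a monkey saddle $-\mathrm{Re}\,z^k$ we compute all transition rates in closed form. At a tilted three-way saddle we express the whole crossover to two ordinary saddles through one special function, built from the Painlevé III kernel. The explicit rates appear to be new even for reversible dynamics. They show that breaking reversibility can shorten the exit time from every well and still delay the arrival at the global minimum.

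## 1 Introduction

Consider minimizing a non-convex function $F:\mathbb R^d\to\mathbb R$ with the non-reversible Langevin diffusion
$$dX(t)=-A_J\nabla F(X(t))\,dt+\sqrt{2\beta^{-1}}\,dB_t,\qquad A_J=I+J,\quad J^T=-J.\tag{1.1}$$
Its stationary density is proportional to $e^{-\beta F}$ for every $J$. Gao, Gürbüzbalaban and Zhu [GGZ] study the effect of $J$ on a double well. By [LMS], the mean time to cross from a minimum $a$ over a non-degenerate saddle $\sigma$ is, as $\beta\to\infty$,
$$[1+o(1)]\,\frac{2\pi}{\mu_J^*}\sqrt{\frac{|\det\nabla^2F(\sigma)|}{\det\nabla^2F(a)}}\;e^{\beta[F(\sigma)-F(a)]},\tag{1.2}$$
where $-\mu_J^*$ is the negative eigenvalue of $A_J\nabla^2F(\sigma)$. It is shown in [GGZ] that $\mu_J^*\ge\mu_0^*$, so the crossing is accelerated.

With more than two wells, it also matters which well is visited next. One might expect $J$ to make the process circulate among the wells. For Morse functions this does not happen at leading order. Each saddle contributes the same flux in both directions, and the limiting Markov chain is reversible [LS, Section 3].

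As [GGZ] stress, the Hessians met in applications often have eigenvalues close to zero. At a flat saddle (1.2) is meaningless, and several wells can meet at one point. This leads to the question of this paper: *can $J$ break the reversibility of the motion between wells, and what are the rates when it does?*

**Contributions.** We consider $k\ge3$ wells that meet at a saddle with two flat directions, in any dimension.

- Theorem 3 gives the sharp mean exit time and the law of the next well. The matrix $J$ enters only through a $2\times2$ Schur complement $\hat A$ of $A_J$.
- Theorem 4 shows that the limiting chain is reversible if and only if $\hat A$ is symmetric.
- Theorem 5 gives all rates at a monkey saddle, and Theorem 6 gives them at a tilted three-way saddle.

For example, take three wells in the plane, and let $J$ be $\tan\theta$ times the rotation by $\pi/2$. The exit time is then divided by $\cos(\theta/3)/\cos\theta$, and the next well is the clockwise neighbor with probability
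$$\frac12+\frac{\sqrt3}{2}\tan\frac\theta3 .$$

**Other related work.** For non-degenerate saddles see [BEGK, LMS, LM, LS], and [NG] for non-Gibbsian drifts. The closest work on flat saddles concerns $J=0$. Berglund and Gentz [BG] classify the saddles studied here in their Corollary 2.13, and compute prefactors for degenerate saddles with one unstable direction. Avelin, Julin and Viitasaari [AJV] allow very general flat saddles but exclude branching ones. Manifolds of saddles are treated in [ABM].

Several of our tools come from elsewhere. The representation (A.2) of the mean exit time is that of [BEGK, LMS]. The proof of Theorem 4 adapts the Radó–Kneser argument for univalence of harmonic maps; see [AN]. Proposition 10(ii) is a form of the planar duality of Keller [K] and Dykhne [Dy]. The space $\mathcal K$ of Appendix B and its periods are the ground states and periods of the $tt^*$ theory of Cecotti and Vafa [CV] and Dubrovin [Du]. Deformed Airy functions like our $Q_r$ appear in [Fe]. Our exact formulas rest on the observation that the angle $\theta$ of non-reversibility acts as the spectral parameter of that theory.

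**Notations.** Wells are indexed by $j,l,n\in\mathbb Z_k$, and $i=\sqrt{-1}$. We identify a Euclidean plane with $\mathbb C$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. Constants $c,C>0$ do not depend on $\beta$. The dimension and $J$ are fixed as $\beta\to\infty$.

## 2 Main results

We run (1.1) with an objective $F_\beta$ that may be a small perturbation of $F$. The basic case is $F_\beta=F$.

**Assumption 1.**

(i) $F$ and $F_\beta$ are smooth and non-negative. They satisfy $\|\nabla^2F_\beta\|\le M$ and $x\cdot\nabla F_\beta(x)\ge m|x|^2-b$, and likewise for $F$, with fixed $M,m,b>0$.

(ii) $F$ has a critical point $\sigma$ whose Hessian has a two-dimensional kernel $N$ and restricts to a positive definite matrix $D$ on $N^\perp$. For small $z\in N$, let $y_*(z)\in N^\perp$ be the local minimizer of $y\mapsto F(\sigma+z+y)$. Then
$$F(\sigma+z+y_*(z))=F(\sigma)+P(z)+O(|z|^{p+1}).$$
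Here $P$ is a homogeneous polynomial of degree $p$ with $2k\ge6$ zeros on the unit circle, all simple. We call the sectors $S_0,\dots,S_{k-1}$ of $\{P<0\}$, numbered counterclockwise, the *valleys*.

(iii) $\{F<F(\sigma)\}$ has $k$ components $W_0,\dots,W_{k-1}$, and $\sigma+z+y_*(z)$ enters $W_j$ when $z$ leaves $0$ along a ray of $S_j$. Each $W_j$ contains a minimum $a_j$ with positive definite Hessian $H_j$. The only critical points of $F$ are $\sigma$ and the $a_j$.

(iv) $G_\beta:=\beta^{1-1/p}(F_\beta-F)$ is bounded in $C^2$ on compact sets, and the projection of $\nabla G_\beta(\sigma)$ on $N$ converges to a vector $g$, called the *tilt*.

Note that $p\ge k\ge3$. If $d=2$, we set $\det D=1$. For $p=3$, the perturbation in (iv) has the size of the sampling error of an empirical risk with about $\beta^{4/3}$ observations.

### 2.1 Exit time and exit distribution

In block notation for $N\oplus N^\perp$, define
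$$\hat A:=\big((A_J^{-1})_{NN}\big)^{-1}=I+J_{NN}+J_{\perp N}^T(I+J_{\perp\perp})^{-1}J_{\perp N}.\tag{2.1}$$
Its symmetric part is at least $I$. Let $V(z)=P(z)+g\cdot z$, and put
$$\|u\|_V^2=\int_N|\nabla u|^2e^{-V},\qquad e(u,v)=\int_N\nabla u\cdot\hat A\nabla v\;e^{-V}.$$
Let $\mathcal D=\{u\in H^1_{\rm loc}(N):\|u\|_V<\infty\}$. A *solution* is a function $u\in\mathcal D$ with
$$\operatorname{div}(e^{-V}\hat A^T\nabla u)=0.\tag{2.2}$$

**Lemma 2.** *(i) Every $u\in\mathcal D$ tends to a constant $[u]_j$ along almost every ray of $S_j$.*

*(ii) There is exactly one solution with prescribed valley values $[u]_0,\dots,[u]_{k-1}$. If $u$ is a solution and $v\in\mathcal D$, then $e(u,v)$ depends on $v$ only through its valley values.*

Let $u_l$ be the solution with $[u_l]_j=\delta_{jl}$. We define the *conductances* $c_{jl}:=-e(u_l,u_j)$ and set $c_j:=-c_{jj}>0$. For every solution $u$ and every $v\in\mathcal D$,
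$$e(u,v)=-\sum_{j,l}[v]_j\,c_{jl}\,[u]_l.\tag{2.3}$$
Since $\sum_lu_l=1$, the rows and columns of $(c_{jl})$ sum to zero.

Fix closed balls $O_j\subset W_j$ centered at $a_j$. Let $\tau_j$ be the hitting time of $\bigcup_{l\ne j}O_l$.

**Theorem 3.** *Under Assumption 1, uniformly in $x\in O_j$,*
$$\mathbb E_x[\tau_j]=[1+o(1)]\,\frac{2\pi}{c_j}\sqrt{\frac{\det D}{\det H_j}}\;e^{\beta[F_\beta(\sigma)-F_\beta(a_j)]},\tag{2.4}$$
$$\mathbb P_x\big(X(\tau_j)\in O_l\big)\to\frac{c_{jl}}{c_j}\qquad(l\ne j).\tag{2.5}$$

By the strong Markov property, the sequence of visited wells converges in law to the Markov chain with transition probabilities $c_{jl}/c_j$.

### 2.2 Non-reversibility of the limiting chain

**Theorem 4.** *(i) $c_j$ is at least its value for $J=0$.*

*(ii) The limiting chain is irreducible, and it is reversible if and only if $\hat A$ is symmetric. If $\hat A$ is not symmetric, then $c_{j,j+1}\ne c_{j+1,j}$ for every $j$.*

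Part (i) extends the comparison $\mu_J^*\ge\mu_0^*$ of [GGZ]. By (2.1), the chain is non-reversible for every $J\neq0$ when $d=2$, and for almost every $J$ in any dimension.

## 3 Exact rates at monkey saddles

In this section we assume in addition that, for some $\kappa>0$,
$$P(z)=-\frac\kappa k\,\mathrm{Re}\,z^k,\qquad\hat A\text{ is multiplication by }\rho e^{i\theta},\quad\rho>0,\ |\theta|<\frac\pi2.\tag{3.1}$$

The condition on $\hat A$ holds whenever $J$ preserves $N$. In particular it always holds for $d=2$, where $J=\alpha\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ gives $\rho e^{i\theta}=1+i\alpha$.

For $p=3$, symmetry can force both conditions. Suppose that $F$ is invariant under an orthogonal map that fixes $\sigma$, commutes with $J$, and rotates $N$ by $2\pi/3$. Then (3.1) holds for a suitable choice of the real axis. This is the situation for a cyclically symmetric objective in three variables, with $\sigma$ on the diagonal and the circulant $J$ suggested in [GGZ].

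### 3.1 The saddle without tilt

**Theorem 5.** *Assume (3.1) and $g=0$. Then, for $0\le l\le k-1$,*
$$c_{j,j+l}=\frac{\rho\cos\theta}{k}\left[\cot\frac{\pi(l-\frac12)+\theta}{k}-\cot\frac{\pi(l+\frac12)+\theta}{k}\right].\tag{3.2}$$
*For $k=3$ this reads*
$$c_j=\frac{2\rho}{\sqrt3}\cos\frac\theta3,\qquad c_{j,j\pm1}=\frac{2\rho}{\sqrt3}\cos\frac{\pi\pm\theta}{3}.\tag{3.3}$$

Every well can be reached from every other in one jump. As $\theta\to\pi/2$, the chain becomes the deterministic rotation $j\to j-1$. As a check, putting $k=2$ in (3.2) gives $c_{01}=\rho$, which agrees with (1.2) for a planar saddle with opposite Hessian eigenvalues.

### 3.2 The tilted saddle

Let $k=3$. A tilt splits the monkey saddle into two ordinary saddles, which are too close together for (1.2) to apply. For $r>0$, let $Y_r$ be the solution of
$$Y_r(s)=e^{s/2}+\frac1{4\pi}\int_{\mathbb R}\frac{e^{-2r\cosh s'}\,Y_r(s')}{\cosh\frac{s-s'}2}\,ds'\tag{3.4}$$
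in $L^2(e^{-2r\cosh s}ds)$. Since $\int\operatorname{sech}(s/2)\,ds=2\pi$, the integral operator has norm at most $\frac12e^{-2r}$ on this space. So $Y_r$ is unique, and it is the sum of a geometrically convergent series. For $|\mathrm{Re}\,\tau|<\pi$, set
$$Q_r(\tau)=e^{-r\cos\tau}\left[1+\frac{e^{i\tau/2}}{4\pi}\int_{\mathbb R}\frac{e^{-2r\cosh s}\,Y_r(s)}{\cosh\frac{s+i\tau}2}\,ds\right].\tag{3.5}$$
The kernel in (3.4) is the one that generates the McCoy–Tracy–Wu solutions of Painlevé III [MTW]. We do not use this fact.

**Theorem 6.** *The function $Q_r$ extends to an entire function, determined by*
$$Q_r(\tau+\pi)-Q_r(\tau-\pi)=iQ_r(\tau).\tag{3.6}$$
*Assume (3.1) with $k=3$ and $g=|g|e^{i\vartheta}\ne0$. Put*
$$r=\frac{|g|^{3/2}}{3\sqrt\kappa\cos\theta},\qquad t_j=\frac{3\vartheta}2+2\pi j.$$
*Then*
$$c_{jl}=(-1)^{j+l+1}\rho\;\frac{\mathrm{Re}\big[Q_r(t_l+\theta)\,\overline{Q_r(t_j-\theta)}\big]}{\mathrm{Re}\big[Q_r(\pi/2)^2\big]}.\tag{3.7}$$

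For instance, let $\vartheta=0$ and $r\to\infty$. Then (3.7) gives $c_0\sim\rho e^{-2r\cos\theta}$. Here $2r\cos\theta$ is the value of $V$ at the saddle leading out of $S_0$, so the Morse rate is recovered.

## 4 Illustrations

**Root finding.** The function $F(z)=(1+|z^k-1|^2)^{1/k}$ on $\mathbb C$ satisfies Assumption 1 and (3.1). Its minima are the $k$-th roots of unity, and $\sigma=0$. Take $k=3$ and $\alpha=1$. By (3.3), the exit time is divided by $(1+\sqrt3)/2$, and the next root is the clockwise one with probability $\sqrt3-1$.

**Reaching the global minimum.** The sign of $J$ is invisible in (1.2). At a monkey saddle it can decide whether $J$ helps.

**Corollary 7.** *Let $d=2$, $k=3$ and $F_\beta=F$, and assume (3.1). Suppose $F(a_1)<F(a_2)<F(a_0)$, and let $\tau_*$ be the hitting time of $O_1$. With $\theta=\arctan\alpha$,*
$$\lim_{\beta\to\infty}\frac{\mathbb E_{a_0}[\tau_*]}{\mathbb E_{a_0}[\tau_*]_{J=0}}=2\cos\theta\,\cos\frac{\pi-\theta}3.$$
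*This limit exceeds $1$ exactly when $0<\alpha<1$, although every $\alpha\neq0$ strictly reduces all three prefactors in (2.4).*

*Proof.* Let $p_\pm=c_{j,j\pm1}/c_j$. By Theorem 3, the expected numbers of visits to wells $0$ and $2$ before $\tau_*$ stay bounded, and the second tends to $p_-/(1-p_+p_-)$. The visits to well $2$ dominate the mean time, because that well is deeper than well $0$. By (3.3),
$$\frac1{c_2}\cdot\frac{p_-}{1-p_+p_-}=\frac2{\sqrt3\,\rho}\cos\frac{\pi-\theta}3,\qquad\rho=\frac1{\cos\theta}.$$
This gives the limit. It is strictly log-concave in $\theta$ and equals $1$ at $\theta=0$ and $\theta=\pi/4$. Finally, $\cos(\theta/3)>\cos\theta$ for $\theta\ne0$. ∎

## 5 Conclusion

At a Morse saddle, an antisymmetric drift multiplies the flux in both directions by the same factor. At a branching saddle it also creates a circulation among the wells, which we have computed exactly for monkey saddles and for tilted three-way saddles. Our results concern the diffusion with fixed $J$. Outside (3.1), Theorems 3 and 4 hold, but we have no closed form for the conductances.

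## A Proof of results in Section 2

### A.1 Proof of Lemma 2

We use polar coordinates $(r,\varphi)$. Let $\Lambda$ be a closed arc of directions inside $S_j$. By Cauchy–Schwarz,
$$\int_\Lambda\Big(\int_R^\infty|\partial_ru|\,dr\Big)^2d\varphi\le\|u\|_V^2\,\sup_{\varphi\in\Lambda}\int_R^\infty e^{V}\frac{dr}r,\tag{A.1}$$
and the supremum tends to $0$ as $R\to\infty$. Hence $u(r,\cdot)$ converges almost everywhere and in $L^2(\Lambda)$. The limit is constant, because $\int_\Lambda|\partial_\varphi u|^2d\varphi\to0$ along a sequence of radii. This proves (i).

Let $\mathcal D_0\subset\mathcal D$ consist of the functions whose valley values vanish. By (A.1) and the Poincaré inequality on discs, it is a Hilbert space under $\|\cdot\|_V$. We claim that $C_c^\infty$ is dense in it. By truncation it suffices to approximate a bounded $u\in\mathcal D_0$. Radial cutoff and mollification do so once we know that
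$$\int_{r>1}u^2r^{-2}e^{-V}<\infty.$$
We check this on three kinds of closed arcs of directions, which together cover the circle.

- On an arc where $P>0$, the weight $e^{-V}$ is integrable.
- On an arc where $P<0$, we have $\partial_r\log(re^{-V})\ge1$ for $r\ge R$. Hardy's inequality gives $\int_R^\infty u^2e^{-V}r\,dr\le4\int_R^\infty|\partial_ru|^2e^{-V}r\,dr$ on almost every ray.
- Let $\Lambda$ be a short arc around a zero of $P$, and $\Lambda'$ a short adjacent arc where $P<0$. The zero is simple, so for large $r$ the function $V$ decreases along $\Lambda\cup\Lambda'$ in the direction of $\Lambda'$. Therefore
$$\int_\Lambda u^2e^{-V}d\varphi\le C\int_{\Lambda'}u^2e^{-V}d\varphi+C\int_{\Lambda\cup\Lambda'}|\partial_\varphi u|^2e^{-V}d\varphi.$$
Since $r^{-2}|\partial_\varphi u|^2\le|\nabla u|^2$, this case reduces to the previous one.

The claim follows. Thus $u\in\mathcal D$ is a solution if and only if $e(u,v)=0$ for all $v\in\mathcal D_0$.

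Choose smooth functions $\chi_l$ that, for $|z|\ge1$, depend only on the direction and equal $\delta_{jl}$ on a conical neighborhood of $\overline{S_j}$. Then $\nabla\chi_l$ is supported in $\{|z|\le1\}\cup\{P\ge c|z|^p\}$, so $\chi_l\in\mathcal D$. The form $e$ is bounded and coercive on $\mathcal D_0$. The Lax–Milgram theorem gives a unique solution in $\sum_l b_l\chi_l+\mathcal D_0$ for any numbers $b_l$, which proves (ii). ∎

### A.2 Proof of Theorem 3

The generator of the diffusion is $\mathcal Lu=\beta^{-1}e^{\beta F_\beta}\operatorname{div}(e^{-\beta F_\beta}A_J^T\nabla u)$. Put
$$\mathcal E(u,v)=\frac1{Z_\beta}\int\nabla u\cdot A_J\nabla v\;e^{-\beta F_\beta},\qquad Z_\beta=\frac{(2\pi/\beta)^{(d-2)/2}}{\sqrt{\det D}}\,e^{-\beta F_\beta(\sigma)},$$
and $\mathcal E(u)=\mathcal E(u,u)$. Then $|\mathcal E(u,v)|^2\le\|A_J\|^2\mathcal E(u)\mathcal E(v)$.

Hitting probabilities are bounded, and mean hitting times grow at most quadratically by Lemma 11(iv). Since $F_\beta$ grows quadratically, Lemma 11(i) shows that both have finite energy. Integration by parts therefore produces no terms at infinity.

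The main step is the following proposition, proved in Section A.2.2.

**Proposition 8.** *There are functions $\Phi_j\in C_c^\infty(\mathbb R^d)$, depending on $\beta$ and equal to $\delta_{jn}$ on $O_n$, with the following property. Let $l\in\mathcal T\subset\mathbb Z_k$, and let $h(x)$ be the probability that $O_l$ is the first of the balls $O_n$, $n\in\mathcal T$, to be hit from $x$. Then every sequence $\beta\to\infty$ has a subsequence along which $h$ converges locally uniformly on each $W_n$ to a constant $b_n$, and*
$$\mathcal E(h,\Phi_j)\to-\sum_nc_{jn}b_n\qquad\text{for all }j.$$

#### A.2.1 Completing the proof of Theorem 3

*The exit distribution.* Take $\mathcal T=\mathbb Z_k\setminus\{j\}$. Then $b_n=\delta_{nl}$ for $n\ne j$. Also $\mathcal E(h,\Phi_j)=0$, because $\Phi_j$ vanishes on the target balls. Hence $c_{jl}-c_jb_j=0$ along every subsequence, which is (2.5).

*The averaged exit time.* Now take $\mathcal T=\mathbb Z_k$ and $l=j$. Let $h^*$ be the same probability for the dynamics with $-J$. We have $\mathcal E(h,v)=\mathcal E(v,h^*)=0$ whenever $v$ vanishes on all the balls. Therefore
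$$\mathcal E(h^*)=\mathcal E(h,h^*)=\mathcal E(h,\Phi_j)\to c_j.$$
On $\partial O_j$ the gradient of $h^*$ is normal and points into $O_j$. So for $v$ vanishing on the other balls, Green's formula gives
$$\mathcal E(v,h^*)=Z_\beta^{-1}\int_{\partial O_j}v\,|\nabla h^*|\,e^{-\beta F_\beta}.$$
Apply this to $v=h^*$ and to $v=T$, where $T(x):=\mathbb E_x[\tau_j]$. Since $\mathcal LT=-1$ off the target balls, there is a probability measure $\nu$ on $\partial O_j$ such that
$$\int T\,d\nu=\frac{\beta\int h^*e^{-\beta F_\beta}}{Z_\beta\,\mathcal E(h^*)}.\tag{A.2}$$

By Lemma 11(iii), the complement of $W_j$ contributes at most $e^{-\beta F(\sigma)+o(\beta)}$ to the integral on the right. On the scale $\beta^{-1/2}$ around $a_j$, the function $\beta(F_\beta-F)$ varies by $O(\beta^{1/p-1/2})$. Laplace's method therefore gives
$$\int h^*e^{-\beta F_\beta}=[1+o(1)]\,(2\pi/\beta)^{d/2}(\det H_j)^{-1/2}e^{-\beta F_\beta(a_j)}.$$
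Thus $\int T\,d\nu$ has the asymptotics (2.4).

*Removing the average.* Let $\bar T=\sup_{W_j}T$. By what we have just proved, the strong Markov property and Lemma 11(iv),
$$e^{\beta[F(\sigma)-F(a_j)]-o(\beta)}\le\bar T\le\sup_{O_j}T+e^{o(\beta)}.\tag{A.3}$$
Choose $\delta>0$ with $F\le F(\sigma)-2\delta$ on $O_j$. Choose $\chi\in C_c^\infty(W_j)$ equal to $1$ on $W_j\cap\{F\le F(\sigma)-\delta\}$. Lemma 11(i) and the lower bound in (A.3) give
$$\int\chi^2|\nabla T|^2e^{-\beta F_\beta}\le e^{o(\beta)}\Big(\bar T^2e^{-\beta[F(\sigma)-\delta]}+\bar Te^{-\beta F(a_j)}\Big)\le\bar T^2e^{-\beta[F(\sigma)-\delta]+o(\beta)}.$$
By Lemma 11(ii), $|\nabla T|^2\le\bar T^2e^{-\beta\delta+o(\beta)}+C$ on $O_j$. The oscillation of $T$ on $O_j$ is therefore $o(\bar T)$. With (A.3), this gives $T=[1+o(1)]\int T\,d\nu$ uniformly on $O_j$. ∎

#### A.2.2 Proof of Proposition 8

*Step 1: coordinates.* Let $\epsilon_1=\beta^{-1/p}$ and $\epsilon_2=\beta^{-1/2}$. Write
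$$x=\sigma+\epsilon_1z+y_*(\epsilon_1z)+\epsilon_2y,\qquad z\in N,\ y\in N^\perp.$$
(If $d=2$, omit $y$.) For a small fixed $r_0$, the box $\mathcal B=\{|\epsilon_1z|<r_0,\ |\epsilon_2y|<r_0\}$ is a neighborhood of $\sigma$ that does not depend on $\beta$.

Put $V_\beta=\beta[F_\beta(x)-F_\beta(\sigma)]$. By Assumption 1(ii) and (iv), $V_\beta\to V(z)+\frac12y\cdot Dy$ locally uniformly in $(z,y)$. Moreover, on $\mathcal B$,
$$\big|V_\beta-P(z)-\tfrac12y\cdot Dy\big|\le Cr_0(|z|^p+|y|^2)+C(|z|+|y|).\tag{A.4}$$
The contribution of $\mathcal B$ to $\mathcal E(u,v)$ equals
$$\int\mathsf Du\cdot A_\beta\mathsf Dv\;\varrho_\beta\,dz\,dy,\qquad\mathsf D=\Big(\nabla_z,\frac{\epsilon_1}{\epsilon_2}\nabla_y\Big),\quad\varrho_\beta=\frac{\sqrt{\det D}}{(2\pi)^{(d-2)/2}}\,e^{-V_\beta}.$$
The matrices $A_\beta$ are uniformly bounded and elliptic. They tend to $A_J$ locally uniformly, because $y_*'(0)=0$. Also $\varrho_\beta\to e^{-V(z)}\gamma(y)$, where $\gamma$ is a Gaussian probability density.

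*Step 2: test functions.* The sets $\overline{W_n}\setminus\{\sigma\}$ partition $\{F\le F(\sigma)\}\setminus\{\sigma\}$, since $\sigma$ is the only critical point at its level.

Consider a point of this set in the doubled box $2\mathcal B$. It has $z\ne0$ and $P(z)\le Cr_0|z|^p$, so its direction is close to some $\overline{S_n}$. The point then lies in $\overline{W_n}$. Indeed, shrink $y$ to $0$ and then rotate $z$ to the center of $S_n$. Because $D$ is positive definite and the zeros of $P$ are simple, $F<F(\sigma)$ along this path after its start.

Choose $\Psi_j\in C_c^\infty$ equal to $\delta_{jn}$ near each $\overline{W_n}\setminus\mathcal B$. Choose $\omega\in C_c^\infty(2\mathcal B)$ equal to $1$ on $\mathcal B$. With $\chi_j$ from Section A.1, set
$$\Phi_j=\omega\,\chi_j(z)+(1-\omega)\Psi_j.$$
Outside $\mathcal B$, the gradient $\nabla\Phi_j$ is $O(\beta)$ and is supported in a fixed compact subset of $\{F>F(\sigma)\}$. Inside $\mathcal B$, (A.4) gives $V_\beta\ge c(|z|^p+|y|^2)-C$ on its support.

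Hence $\mathcal E(\Phi_j)\le C$. Moreover the energy of $\Phi_j$ is *tight*: the part outside $\{|z|,|y|\le R\}$ tends to $0$ as $\beta\to\infty$ and then $R\to\infty$.

*Step 3: limits in the wells.* From $\mathcal E(h,h-\Phi_l)=0$ we get $\mathcal E(h)\le\|A_J\|^2\mathcal E(\Phi_l)\le C$. For $n\notin\mathcal T$, Lemma 11(ii) then shows that $\nabla h$ is exponentially small on compact subsets of $W_n$. So $h$ converges there to a constant along a subsequence. For $n\in\mathcal T$, convergence follows from Lemma 11(iii).

*Step 4: the limit at the saddle.* Along a further subsequence, $h\rightharpoonup u$ in $H^1_{\rm loc}(dz\,dy)$ and $\mathsf Dh\rightharpoonup(\nabla_zu,\xi)$ in $L^2_{\rm loc}$. The function $u$ does not depend on $y$, because $\epsilon_1/\epsilon_2\to\infty$. By lower semicontinuity $(\nabla u,\xi)\in L^2(e^{-V}\gamma)$, so $u\in\mathcal D$. Define
$$q(z)=A_J^T\Big(\nabla u(z),\int\xi(z,y)\gamma(y)\,dy\Big).$$

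Let $\psi\in C_c^\infty(N)$ and $\eta\in N^\perp$. Test $\mathcal Lh=0$ against $(\epsilon_2/\epsilon_1)\psi(z)\,\eta\cdot y$ and against $\psi(z)$, both cut off where $|\epsilon_2y|$ is of order $r_0$. By (A.4) their energies are tight. Their $\mathsf D$-gradients converge locally uniformly to $(0,\psi\eta)$ and $(\nabla\psi,0)$. Passing to the limit gives
$$q_\perp=0,\qquad\operatorname{div}(e^{-V}q_N)=0.$$
The first identity says that $\nabla u=(A_J^{-T})_{NN}\,q_N$, that is, $q_N=\hat A^T\nabla u$. So $u$ is a solution of (2.2). The same passage to the limit gives $\mathcal E(h,\Phi_j)\to e(u,\chi_j)$.

*Step 5: valley values.* Fix a central arc $\Lambda$ of $S_n$. Apply the estimate (A.1) to $h$, with weight $\varrho_\beta$, between the radii $R$ and $r_0/\epsilon_1$, and integrate over $|y|\le1$. By (A.4), the traces of $h$ at these two radii differ in $L^2(\Lambda\times\{|y|\le1\})$ by a quantity that tends to $0$ as $R\to\infty$, uniformly in $\beta$.

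The points at the outer radius lie in a compact subset of $W_n$, where $h\to b_n$. Letting $\beta\to\infty$ and then $R\to\infty$ gives $[u]_n=b_n$. The proposition now follows from (2.3). ∎

### A.3 Proof of Theorem 4

By (2.1), $c_j=e(u_j,u_j)\ge\|u_j\|_V^2$. For $J=0$, the number $c_j$ is the minimum of $\|u\|_V^2$ over all $u$ with the valley values of $u_j$. This proves (i).

Apply (2.3) with $u=v=\sum_{j\in E}u_j$, where $E$ is a non-empty proper subset of $\mathbb Z_k$. We get $\sum_{j\in E,\,l\notin E}c_{jl}>0$, so the chain is irreducible. The column sums vanish, so its stationary law is proportional to $(c_j)$. It is therefore reversible if and only if $(c_{jl})$ is symmetric.

Write the antisymmetric part of $\hat A$ as $\hat\alpha\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then
$$c_{jl}-c_{lj}=-2\hat\alpha\int\det(\nabla u_j,\nabla u_l)\,e^{-V}.$$
It remains to show that $\det(\nabla u_j,\nabla u_{j+1})$ never vanishes.

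Suppose that it vanishes at $z_0$. Then some $u=su_j+s'u_{j+1}$ with $(s,s')\ne0$ has a critical point at $z_0$. This function is real analytic, and it is non-constant because $k\ge3$. The first non-zero Taylor term of $u-u(z_0)$ has degree at least two and is harmonic after a linear change of variables. So there are four short segments from $z_0$ on which $u-u(z_0)$ has the signs $+,-,+,-$ in cyclic order.

Let $\Omega$ be a component of $\{u\ne u(z_0)\}$, and let $v=(u-u(z_0))1_\Omega\in\mathcal D$. Since $e(u,v)=e(v,v)>0$, some $[v]_n$ is non-zero. Hence $\Omega$ contains the tail of almost every ray of $S_n$, and $[u]_n-u(z_0)$ has the sign that $u-u(z_0)$ has on $\Omega$. In particular, every component is unbounded.

The four segments lie in different components. Otherwise two segments of the same sign could be joined to form a Jordan curve through $z_0$, and this curve would enclose a component of the other sign.

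The segments therefore extend to four curves, disjoint except at $z_0$, that go to infinity in four different valleys. By planarity, $[u]_n-u(z_0)$ alternates in sign over these valleys in cyclic order. But two consecutive ones among the four lie outside $\{j,j+1\}$, and both have $[u]_n=0$. This is a contradiction. ∎

## B Proof of results in Section 3

Under (3.1) we have $V=2\cos\theta\,\mathrm{Re}\,w$, where
$$w(z)=\frac{-\kappa z^k/k+\bar gz}{2\cos\theta}.$$
For $t\in\mathbb C$ put $U_t=\frac12(e^{-it}w+e^{it}\bar w)$. Then
$$V=U_\theta+U_{-\theta},\qquad\mathrm{Re}\,U_t=\cosh(\mathrm{Im}\,t)\,U_{\mathrm{Re}\,t}.\tag{B.1}$$

For real $t$, the valleys $S_j^t$ of $U_t$ have opening $\pi/k$ and are centered at the angles $(t+2\pi j)/k$. Apply Lemma 2 with $2U_t$ in place of $V$ and $I$ in place of $\hat A$. Let $v_j^t$ be the solution of this *reversible* problem with $[v_j^t]_l=\delta_{jl}$.

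All these reversible problems are encoded in one real Hilbert space:
$$\mathcal K=\big\{\phi\in L^2(\mathbb C):\bar\partial\phi=\tfrac12w'\bar\phi\big\},\qquad\langle\phi,\psi\rangle=4\,\mathrm{Re}\int\phi\bar\psi.$$
Its elements are smooth by elliptic regularity. For $\phi\in\mathcal K$ and $t\in\mathbb C$, put
$$\omega_t(\phi)=e^{U_t}\big(e^{-it/2}\phi\,dz+e^{it/2}\bar\phi\,d\bar z\big).$$

**Lemma 9.** *The form $\omega_t(\phi)$ is closed, and $|\phi(z)|\le C(1+|z|)^Ce^{-|w(z)|}$. For real $t$, there are $\phi_j^t\in\mathcal K$ with $dv_j^t=\omega_t(\phi_j^t)$. They span $\mathcal K$, and the only linear relation among them is $\sum_j\phi_j^t=0$.*

In particular $\dim\mathcal K=k-1$. Define the *periods* $I_j(t)$ by
$$\langle I_j(t),\phi\rangle=\int_\Gamma\omega_t(\phi),$$
where $\Gamma$ comes from infinity along a ray in $S_j^{\mathrm{Re}\,t}$ and leaves along a ray in $S_{j+1}^{\mathrm{Re}\,t}$. By (B.1) and Lemma 9, the integral converges and does not depend on $\Gamma$. The contour can be kept fixed locally in $t$. Hence $I_j$ is an entire function with values in the complexification of $\mathcal K$, and $I_j(t)\in\mathcal K$ for real $t$.

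**Proposition 10.** *(i) $c_{jl}=-\rho\,\langle\phi_l^\theta,\phi_j^{-\theta}\rangle$.*

*(ii) For real $t$, $\phi_j^t=-I_j(t-\pi)$. Consequently,*
$$\langle\phi_l^{t+\pi},\phi_j^t\rangle=\delta_{jl}-\delta_{j,l+1}.\tag{B.2}$$

We first deduce the two theorems. Lemma 9 and Proposition 10 are proved in Section B.3.

### B.1 Proof of Theorem 5

Since $g=0$, we have $v_j^t(z)=v_j^0(e^{-it/k}z)$. Hence $\phi_j^t=R_t\phi_j^0$, where
$$R_t\phi(z)=e^{it/2-it/k}\phi(e^{-it/k}z)$$
is a one-parameter orthogonal group on $\mathcal K$. From $v_j^{2\pi}=v_{j+1}^0$ we get $R_{2\pi}\phi_j^0=-\phi_{j+1}^0$. By Proposition 10(i), the matrix $(c_{jl})$ is circulant.

Identify $\mathcal K$ isometrically with $\mathbb R^{k-1}\subset\mathbb C^{k-1}$. Let $\zeta=e^{2\pi i/k}$, and put $f_n=\sum_j\zeta^{nj}\phi_j^0\in\mathbb C^{k-1}$ for $1\le n\le k-1$. These vectors are non-zero, and they are eigenvectors of $R_{2\pi}$ with the distinct eigenvalues $-\zeta^{-n}$. Therefore
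$$R_tf_n=e^{i\nu_nt}f_n,\qquad\nu_n\in\tfrac12-\tfrac nk+\mathbb Z.$$
Let $\lambda_n$ be the eigenvalue of $-(c_{jl})$ on the vector $(\zeta^{nl})_l$. Proposition 10(i) gives
$$k\lambda_n=\rho\,e^{2i\nu_n\theta}|f_n|^2.$$

By (2.3), $\mathrm{Re}\,\lambda_n>0$. This holds for every $\theta\in(-\pi/2,\pi/2)$ with $w$ held fixed, since $\kappa$ is arbitrary. Hence $|\nu_n|\le\frac12$, which forces $\nu_n=\frac12-\frac nk$.

Next, (B.2) gives $e^{i\pi\nu_n}|f_n|^2=k(1-\zeta^{-n})$. Thus $|f_n|^2=2k\sin(\pi n/k)$, and
$$\lambda_n=2\rho\sin\frac{\pi n}k\;e^{i\theta(1-2n/k)}.$$
This also holds for $n=0$, where $\lambda_0=0$.

It remains to compute $c_{j,j+l}=-\frac1k\sum_n\lambda_n\zeta^{-nl}$. With $x_\pm=(\pi l+\theta\pm\pi/2)/k$, we have
$$\lambda_n\zeta^{-nl}=-i\rho e^{i\theta}\big(e^{-2inx_-}-e^{-2inx_+}\big),\qquad\sum_{n=0}^{k-1}e^{-2inx_\pm}=e^{-i\theta}\cos\theta\,(1-i\cot x_\pm).$$
This proves (3.2). For $k=3$ we have $\lambda_1=\bar\lambda_2=\sqrt3\,\rho e^{i\theta/3}$, which gives (3.3). ∎

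### B.2 Proof of Theorem 6

The conductances are invariant under dilations of the plane. So we may assume
$$w=-z^3/3+(3r/2)^{2/3}e^{-i\vartheta}z.$$

*Step 1: a scalar difference equation.* Since $w'$ is even, $\iota\phi(z):=i\phi(-z)$ defines an orthogonal map of $\mathcal K$ with $\iota^2=-1$. Fix a unit vector $\phi$. Then $\phi,\iota\phi$ is an orthonormal basis of $\mathcal K$. Define the entire functions
$$q_j(t)=\langle I_j(t),\phi\rangle+i\langle I_j(t),\iota\phi\rangle.$$
For real $t$, $q_j(t)$ is the vector $I_j(t)$ under the isometry $\mathcal K\cong\mathbb C$ given by this basis. We have
$$q_0+q_1+q_2=0,\qquad q_j(t+2\pi)=-q_{j+1}(t),\qquad q_j(t+3\pi)=iq_j(t).\tag{B.3}$$

The first relation holds because the three contours add up to zero. The second follows from $\omega_{t+2\pi}=-\omega_t$ and $S_j^{t+2\pi}=S_{j+1}^t$. For the third, note that $z\mapsto-z$ pulls $\omega_t(\psi)$ back to $\omega_{t+3\pi}(\iota\psi)$ and maps $S_j^t$ to $S_j^{t+3\pi}$. So $\langle I_j(t+3\pi),\iota\psi\rangle=\langle I_j(t),\psi\rangle$, and we take $\psi=\phi$ and $\psi=\iota\phi$.

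Put $Q(\tau)=q_1(\tau-3\vartheta/2)$. By (B.3), $q_0(t)=iq_1(t+\pi)$ and $q_2(t)=-iq_1(t-\pi)$, so $Q$ satisfies (3.6). By Proposition 10(ii), $\phi_j^t$ corresponds to the complex number $-i(-1)^jQ(t_j+t)$. Proposition 10(i) and (B.2) become
$$c_{jl}=(-1)^{j+l+1}\rho\,\mathrm{Re}\big[Q(t_l+\theta)\overline{Q(t_j-\theta)}\big],\qquad\mathrm{Re}\big[Q(\pi/2)\overline{Q(-\pi/2)}\big]=1.\tag{B.4}$$

*Step 2: growth in a strip.* Let $\Xi(\tau)=e^{r\cos\tau}Q(\tau)$. We claim that
$$|\Xi(\tau_1+is)|\le Ce^{|s|/2}\qquad\text{for }|\tau_1|\le\pi,\ s\in\mathbb R.\tag{B.5}$$
Put $t'=\tau_1-3\vartheta/2$ and $\mu=(3r/2)^{1/3}e^{-i\tau_1/3}$. Substituting $z=e^{it'/3}(x-\mu)$ gives
$$e^{-it'}w=-re^{-i\tau_1}+\mu x^2-x^3/3.$$
Take for $\Gamma$ the two rays $\arg x=\pm7\pi/12$. They end in $S_1^{t'}$ and $S_2^{t'}$. On them $\mathrm{Re}\,x^3\ge0$, and $\mathrm{Re}(\mu x^2)\le0$ because $|\arg\mu|\le\pi/3$.

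Thus $U_{t'}\le-r\cos\tau_1$ on $\Gamma$. By (B.1), $|e^{U_{t'+is}}|\le|e^{-r\cos(\tau_1+is)}|$ there. By Lemma 9, the integrals of $|\phi|$ and $|\iota\phi|$ over $\Gamma$ are bounded uniformly in $\tau_1$. This proves (B.5).

*Step 3: the integral equation.* By (3.6) for $Q$,
$$\Xi(\pi+is)-\Xi(-\pi+is)=ie^{-2r\cosh s}\,\Xi(is).$$
Let $|\mathrm{Re}\,\tau|<\pi$. Integrate the function
$$\tau'\mapsto\Xi(\tau')\left[\frac i{e^{i(\tau'-\tau)}-1}-\frac i{e^{i\tau'}-1}\right]$$
around the strip $|\mathrm{Re}\,\tau'|\le\pi$. The bracket is $2\pi$-periodic and is $O(e^{-|\mathrm{Im}\,\tau'|})$. By (B.5), the horizontal sides contribute nothing in the limit. The residues add up to $\Xi(\tau)-\Xi(0)$. Hence, for a constant $\Xi_0$,
$$\Xi(\tau)=\Xi_0+\frac1{2\pi}\int_{\mathbb R}\frac{e^{-2r\cosh s}\,\Xi(is)}{1+e^{-s-i\tau}}\,ds.\tag{B.6}$$

On the imaginary axis, (B.6) says that $e^{s/2}\Xi(is)$ solves (3.4) with the source term multiplied by $\Xi_0$. By uniqueness, $e^{s/2}\Xi(is)=\Xi_0Y_r(s)$. Substituting this into (B.6) gives $Q=\Xi_0Q_r$ in the strip.

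By (B.4), $\Xi_0\ne0$. So $Q_r$ extends to an entire function satisfying (3.6). Since $Y_r$ is real, $\overline{Q_r(-\pi/2)}=Q_r(\pi/2)$. The second identity in (B.4) then gives $|\Xi_0|^{-2}=\mathrm{Re}[Q_r(\pi/2)^2]$, and the first becomes (3.7). ∎

### B.3 Proofs of auxiliary results

*Proof of Lemma 9.* Both $\bar\partial(e^{U_t-it/2}\phi)$ and $\partial(e^{U_t+it/2}\bar\phi)$ equal
$$\tfrac12e^{U_t}\big(e^{it/2}\,\overline{w'}\,\phi+e^{-it/2}w'\bar\phi\big),$$
so $\omega_t(\phi)$ is closed.

Let $t$ be real. For a real function $v$, write $\partial v=e^{U_t-it/2}\phi$. The equation $\operatorname{div}(e^{-2U_t}\nabla v)=0$ reads
$$\bar\partial\partial v=\partial U_t\,\bar\partial v+\bar\partial U_t\,\partial v,$$
which is equivalent to $\bar\partial\phi=\frac12w'\bar\phi$. Also $\int|\nabla v|^2e^{-2U_t}=4\int|\phi|^2$. Conversely, for $\phi\in\mathcal K$ the real closed form $\omega_t(\phi)$ is exact. So $\mathcal K$ is isomorphic to the space of solutions modulo constants, and Lemma 2 gives the statements about $\phi_j^t$.

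For the decay, let $R_0$ exceed the moduli of all critical values of $w$, and let $|z_0|$ be large. On the disc of radius $R=|w(z_0)|-R_0$ around $w(z_0)$, the polynomial $w$ has an inverse branch through $z_0$. In the coordinate $w$, the function $\psi=\phi/w'$ satisfies $\partial_{\bar w}\psi=\bar\psi/2$. Hence $\Delta_w\psi=\psi$. Its $L^2$ norm on the disc is at most $\|\phi\|_{L^2}$.

By the mean value property for $\Delta-1$, the integral of $\psi$ over the disc equals $2\pi R\,\mathrm I_1(R)\,\psi(w(z_0))$. Here $\mathrm I_1(R)\sim e^R/\sqrt{2\pi R}$ is the modified Bessel function. Cauchy–Schwarz gives $|\psi(w(z_0))|\le C\sqrt R\,e^{-R}$, and the bound on $\phi$ follows. ∎

*Proof of Proposition 10.* (i) View gradients as complex numbers. Then
$$\hat A\nabla V=2\rho\cos\theta\;e^{i\theta}\,\overline{w'}=\rho\cos\theta\;\nabla(2U_\theta).$$
The second-order part of (2.2) is $\rho\cos\theta\,\Delta$. So (2.2) is the same equation as $\operatorname{div}(e^{-2U_\theta}\nabla u)=0$.

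We must check that the energy spaces and valley values also match. By (B.1) and Lemma 9,
$$|\nabla v_j^{\pm\theta}|^2e^{-V}=4|\phi_j^{\pm\theta}|^2e^{\pm(U_\theta-U_{-\theta})}\le C(1+|z|)^Ce^{-2(1-|\sin\theta|)|w|}.$$
Hence $v_j^{\pm\theta}\in\mathcal D$. Since $|\theta|<\pi/2$, the sectors $S_n$ and $S_n^{\pm\theta}$ overlap, so the valley values agree. Therefore $u_l=v_l^\theta$, and (2.3) gives $c_{jl}=-e(v_l^\theta,v_j^{-\theta})$. Finally, $\nabla v=2\,\overline{\partial v}$ for real $v$, so
$$\nabla v_l^\theta\cdot\hat A\nabla v_j^{-\theta}=4\rho\,\mathrm{Re}\big(e^{i\theta}\,\partial v_l^\theta\;\overline{\partial v_j^{-\theta}}\big)=4\rho\,e^V\,\mathrm{Re}\big(\phi_l^\theta\,\overline{\phi_j^{-\theta}}\big).$$
Integrating against $e^{-V}$ proves (i).

(ii) Let $\psi\in\mathcal K$. Since $U_{t-\pi}=-U_t$, the form $dv_j^t\wedge\omega_{t-\pi}(\psi)$ equals $-4\,\mathrm{Re}(\phi_j^t\bar\psi)$ times the area form. By Stokes' theorem,
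$$-\langle\phi_j^t,\psi\rangle=\lim_{R\to\infty}\oint_{|z|=R}v_j^t\;\omega_{t-\pi}(\psi).$$

Consider the arc between the central rays of $S_n^{t-\pi}$ and $S_{n+1}^{t-\pi}$. Its midpoint lies on the central ray of $S_n^t$. Integrate $dv_j^t$ from infinity along that ray, and then along the arc, where the leading part of $U_t$ increases away from the midpoint. Lemma 9 gives, on the arc,
$$|v_j^t-\delta_{jn}|\le e^{U_t-|w|+o(R^k)},\qquad|\omega_{t-\pi}(\psi)|\le e^{-U_t-|w|+o(R^k)}|dz|.$$
So we may replace $v_j^t$ by $\delta_{jn}$ on this arc without changing the limit. The limit is therefore $\langle I_j(t-\pi),\psi\rangle$, which proves the first claim. Identity (B.2) follows because $\langle I_l(t),\phi_j^t\rangle=[v_j^t]_{l+1}-[v_j^t]_l$. ∎

## C Supporting technical lemmas

**Lemma 11.** *Under Assumption 1, the following hold for large $\beta$.*

*(i) If $\chi\in C_c^\infty$ and $u$ is smooth near its support, then*
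$$\int\chi^2|\nabla u|^2e^{-\beta F_\beta}\le C\int\big(u^2|\nabla\chi|^2+\beta\chi^2|u\,\mathcal Lu|\big)e^{-\beta F_\beta}.$$

*(ii) Let $x$ range over a compact set. If $\mathcal Lu$ equals a constant $a$ on the ball $B(x,1/\beta)$, then*
$$|\nabla u(x)|^2\le C\beta^d\int_{B(x,1/\beta)}|\nabla u|^2+Ca^2.$$

*(iii) Let $u$ be continuous on $W_n$, with $|u|\le1$, $u=0$ on $O_n$ and $\mathcal Lu=0$ on $W_n\setminus O_n$. Then $|u(x)|\le e^{-\beta[F(\sigma)-F(x)]+o(\beta)}$ uniformly on $W_n$.*

*(iv) The mean hitting time of $\bigcup_nO_n$ is at most $e^{o(\beta)}$, uniformly on compact sets of starting points. For fixed $\beta$, the mean hitting time of any one $O_n$ from $x$ is $O(1+|x|^2)$.*

*Proof.* (i) Multiply $\mathcal Lu$ by $\chi^2ue^{-\beta F_\beta}$, integrate by parts, and use $\nabla u\cdot A_J\nabla u=|\nabla u|^2$ and Cauchy–Schwarz.

(ii) After rescaling to the unit ball, the equation becomes $\Delta\tilde u-A_J\nabla F_\beta\cdot\nabla\tilde u=a/\beta$. Its coefficients are bounded in $C^1$. Apply the interior gradient estimate to $\tilde u$ minus its mean, and then the Poincaré inequality.

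(iii) For small $\delta>0$, let $\Psi=e^{(1-\delta)\beta[F_\beta-F(\sigma)+\delta]}$. Then
$$\mathcal L\Psi=(1-\delta)\big(\Delta F_\beta-\delta\beta|\nabla F_\beta|^2\big)\Psi.$$
This is negative on $(W_n\setminus O_n)\cap\{\Psi<1\}$, where $|\nabla F_\beta|$ is bounded below. The maximum principle gives $|u|\le\Psi$ on this set, and the same bound is trivial on the rest of $W_n$. Since $\delta$ is arbitrary, the claim follows.

(iv) Let $K_\delta$ be the closed ball of radius $\delta$ around $\sigma$. Outside $K_\delta\cup\bigcup_nO_n$,
$$\mathcal LF_\beta=-|\nabla F_\beta|^2+\beta^{-1}\Delta F_\beta\le-c_\delta<0.$$
So this compact set is reached in mean time at most $F_\beta(x)/c_\delta$. With ellipticity, this gives the second claim.

From $x\in K_\delta$, consider the following path. It moves along a straight line, in unit time, to a fixed point of $K_\delta\cap W_0$. It then follows $\dot x=-A_J\nabla F(x)$ into the interior of $O_0$, which it reaches because $F$ is a strict Lyapunov function. Its duration $t_\delta$ does not depend on $x$, and its Freidlin–Wentzell action is at most $C\delta^2$.

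By the Schilder lower bound and Gronwall's inequality, the diffusion hits $O_0$ by time $t_\delta$ with probability at least $e^{-2C\delta^2\beta}$, uniformly in $x\in K_\delta$. Moreover $\mathbb E_xF_\beta(X(t_\delta))$ is bounded, so the mean time until the next attempt is bounded. Repeated attempts give a mean hitting time of at most $C_\delta\big(F_\beta(x)+e^{2C\delta^2\beta}\big)$. Since $\delta$ is arbitrary, the first claim follows. ∎
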